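# Tight Bounds for Swap Multicalibration and Swap Omniprediction with Ill-Conditioned Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Senapati and Sharan (2025) achieve $\tilde O(T^{1/3}d^{2/3})$ $\ell_2$-swap multicalibration error against the linear functions that are bounded on a known, well-rounded instance space. We ask what happens when the geometry of the contexts is unknown. The forecaster is then audited by the linear functions that are bounded on the contexts that actually arrive, and their norm $\Lambda$ may be exponentially large. Existing methods pay $d\log\Lambda$ on every level set, which gives error $\tilde O(T^{1/3}(d\log\Lambda)^{2/3})$. We show that this price has to be paid at most $d$ times, and give a polynomial-time algorithm with error
$$\tilde O\Big(\min\big\{T,\ \ T^{1/3}(d\log\Lambda)^{2/3},\ \ T^{1/3}d^{2/3}+d^2\log\Lambda\big\}\Big).$$
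We prove a matching lower bound when $\log^3T\lesssim d\le T$ and $\Lambda\ge T^2$. In the same range, we determine the minimax rates of swap omniprediction and pseudo contextual swap regret against linear comparators that need not be bounded on the contexts at all. For these two problems our forecasters are inefficient, and they deliberately place some contexts in the wrong level set. Finally, we show that the improvement disappears if the tests are clipped to $[-1,1]$.

## 1 Introduction

*Multicalibration* (Hébert-Johnson et al., 2018) asks that the residuals of a forecast be uncorrelated with a class of tests on each of its level sets. *Omniprediction* (Gopalan et al., 2022) asks that one forecast, suitably post-processed, compete with a class of comparators under many losses. Their *swap* variants (Gopalan et al., 2023) let the test, the comparator and the loss change from one level set to the next. Improving on Garg et al. (2024), Luo et al. (2025) obtained $\tilde O(T^{1/3}d^{2/3})$ $\ell_2$-swap multicalibration error and $\tilde O(T^{2/3}d^{1/3})$ swap omniprediction error for $d$-dimensional linear functions.

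Their test class consists of all linear functions bounded by $1$ on the instance space. This definition mentions no norm and is invariant under linear changes of coordinates. Their algorithm does need a norm, and gets one by taking the instance space to be a slice of the unit ball. Suppose, however, that the contexts occupy a thin and unknown part of this slice, for example because some features are nearly collinear. Then the tests that detect the thin directions are missing from the class. These tests are bounded on the data but have a large norm $\Lambda$. For features with $b$ bits of precision, $\log\Lambda$ can be of order $db$.

An online regression algorithm pays about $d\log\Lambda$ to discover such a geometry. Swap algorithms run one learner for each of their $N$ level sets, so they pay this price $N$ times. Yet the geometry is a property of the contexts, which all level sets share.

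> *Must every level set pay for learning the geometry of the contexts?*

We show that the price is paid $\min\{N,d\}$ times. For long horizons, ill-conditioning therefore affects only an additive term.

### 1.1 Contributions and Overview of Results

All our rates are expressed through
$$R:=\min\Big\{T,\ \ T^{1/3}(d\log\Lambda)^{2/3},\ \ T^{1/3}d^{2/3}+d^2\log\Lambda\Big\}.$$

- In Section 2, we give a polynomial-time algorithm with $\ell_2$-swap multicalibration error $\tilde O(R)$. We arrange the residual vectors of the level sets as the columns of one matrix and normalize it by a shared covariance matrix. The usual analysis controls the Frobenius norm of this matrix. We control its operator norm, and then use the fact that its rank is at most $d$.

- In Section 3, we allow comparators that are unbounded on the contexts. We obtain $\tilde O(R)$ pseudo contextual swap regret and $\tilde O(\sqrt{TR})$ swap omniprediction error. The forecaster enforces boundedness itself: if a level set has a surviving comparator that is huge on the current context, it may send the context to that level set.

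- In Section 4, we prove matching lower bounds. We also show that clipped linear tests force the old rate. For $d=4$ and $\log\Lambda=T^{1/3}$, the $\ell_2$ error is $\tilde\Theta(T^{1/3})$ for our class and $\Omega(T^{5/9})$ for the clipped class.

**Table 1.** The middle column applies known finite-class bounds (Luo et al., 2025; Okoroafor, 2026a) to a cover of the clipped linear functions. For $\log^3T\lesssim d\le T$ and $\Lambda\ge T^2$, the minimum of the two columns and $T$ is the minimax rate. Factors polylogarithmic in $T$ are omitted.

| Quantity | From known results | Our bound |
|---|---|---|
| $\ell_2$-swap multicalibration | $T^{1/3}(d\log\Lambda)^{2/3}$ | $T^{1/3}d^{2/3}+d^2\log\Lambda$ (Theorem 1, efficient) |
| $\ell_1$-swap multicalibration | $T^{2/3}(d\log\Lambda)^{1/3}$ | $T^{2/3}d^{1/3}+d\sqrt{T\log\Lambda}$ (Corollary 1, efficient) |
| Pseudo contextual swap regret | $T^{1/3}(d\log\Lambda)^{2/3}$ | $T^{1/3}d^{2/3}+d^2\log\Lambda$ (Theorem 2) |
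| Swap omniprediction | $T^{2/3}(d\log\Lambda)^{1/3}$ | $T^{2/3}d^{1/3}+d\sqrt{T\log\Lambda}$ (Theorem 3) |

### 1.2 Preliminaries

**Protocol.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$ and let $\mathcal X=\{x\in\mathbb B:x_1=\frac12\}$. In round $t\in[T]$, the adversary presents $x_t\in\mathcal X$, the forecaster draws $p_t\in[0,1]$ from a distribution $\mathcal P_t$, and the adversary reveals $y_t\in\{0,1\}$. The label may depend on the past and on $\mathcal P_t$, but not on the current draw.

**Hypothesis classes.** Define
$$\mathcal F^\Lambda=\{x\mapsto\langle\theta,x\rangle:\|\theta\|\le\Lambda\},\qquad \mathcal F^\Lambda_{\rm obs}=\{f\in\mathcal F^\Lambda:|f(x_t)|\le1\text{ for all }t\in[T]\}.$$
The second class is known only in hindsight. By the norm of a linear function we mean $\|\theta\|$. The constant function $c$ is linear on $\mathcal X$ and has norm $2|c|$.

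**Swap multicalibration.** Let $n_p$ be the number of rounds with $p_t=p$. Then
$$\mathsf{SMCal}_{\mathcal F,q}=\sum_{p:\,n_p>0}n_p\sup_{f\in\mathcal F}\Big|\frac1{n_p}\sum_{t:\,p_t=p}f(x_t)(y_t-p)\Big|^q .$$
By Cauchy–Schwarz, $\mathsf{SMCal}_{\mathcal F,1}\le\sqrt{T\cdot\mathsf{SMCal}_{\mathcal F,2}}$.

**Swap omniprediction.** Let $\mathcal L$ be the class of losses $\ell:\mathbb R\times\{0,1\}\to\mathbb R$ such that each $\ell(\cdot,y)$ is convex and $1$-Lipschitz and has a minimizer in $[0,1]$. Every convex $1$-Lipschitz loss on $[0,1]$ extends to a member of $\mathcal L$, with slope $-1$ to the left and slope $1$ to the right. Let $k_\ell(p)\in[0,1]$ minimize $\mathbb E_{y\sim{\rm Ber}(p)}\ell(\cdot,y)$ over $\mathbb R$. Then
$$\mathsf{SOmni}_{\mathcal F}=\sum_p\ \sup_{\ell\in\mathcal L,\,f\in\mathcal F}\ \sum_{t:\,p_t=p}\big[\ell(k_\ell(p),y_t)-\ell(f(x_t),y_t)\big].$$

**Pseudo contextual swap regret.** Following Luo et al. (2025), we set
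$$\mathsf{PSReg}_{\mathcal F}=\sup_{\{f_p\in\mathcal F\}}\sum_{t=1}^T\mathbb E_{p\sim\mathcal P_t}\big[(p-y_t)^2-(f_p(x_t)-y_t)^2\big].$$
The contextual swap regret $\mathsf{SReg}_{\mathcal F}$ uses the realized $p_t$ in place of the expectation.

**Notation.** The notation $\tilde O$ hides factors polylogarithmic in $T$ and $1/\delta$, and never hides $\log\Lambda$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$. We assume that $T$ exceeds an absolute constant, that $4\le d\le T$, and that $\Lambda\ge T^2$. Upper bounds for smaller $\Lambda$ follow by monotonicity.

Every error that we bound is at most $T$, so in the upper bounds we may assume $R<T$. We set $N=2\lceil\sqrt{T/R}\,\rceil$. Checking the two remaining cases in the definition of $R$ gives
$$\frac T{N^2}+Nd+\min\{N,d\}\,d\log\Lambda=O(R),\qquad NR=O(\sqrt{TR}).\tag{1}$$
*Bucket* $i\in[N]$ is the interval $[\frac{i-1}N,\frac iN]$, and $z_i$ is its midpoint.

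### 1.3 Comparison with Related Work

**Swap guarantees.** Hu et al. (2025) reduce swap multicalibration to online agnostic learning, with separate learners for each bucket. With gradient descent, their bound is dimension-free but polynomial in $\Lambda$. Okoroafor (2026a) obtains $\tilde O(T^{1/3}\log^{2/3}|\mathcal H|)$ swap regret for finite classes $\mathcal H$ through a second-order form of multicalibration. These results concern a bounded class fixed in advance. Theorem 5 shows that multicalibrating the clipped linear class cannot give our rate.

**Lower bounds.** Collina et al. (2026a) show that the exponent $2/3$ is optimal for online $\ell_1$-multicalibration with general classes. Our lower bounds use the hidden-sign template of Collina et al. (2026b) and Okoroafor (2026b). The term $T^{1/3}d^{2/3}$ is essentially their argument carried out with linear tests. The new part is the construction for the term $d^2\log\Lambda$.

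**Scale-invariant online learning.** For external regret, Luo et al. (2016) compete with linear functions that are bounded on the observed contexts; see also Mhammedi and Koolen (2020). To our knowledge, swap guarantees for this class have not been studied.

**Techniques.** Section 2 combines self-normalization (Abbasi-Yadkori et al., 2011) with trace-exponential potentials (Tropp, 2012). Turning such a potential into an algorithm is the Burkholder method of Foster et al. (2018). Randomizing at a sign change is standard in calibration (Gupta et al., 2022), and measuring the residual at an auxiliary point appears in Hu et al. (2025) and Okoroafor (2026b). Section 3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and a volume argument in the style of cutting-plane methods. Misreporting is known to reduce calibration error by cancelling earlier bias (Qiao and Valiant, 2021). Here it serves to eliminate comparators.

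## 2 Achieving $\tilde O(T^{1/3}d^{2/3}+d^2\log\Lambda)$ $\ell_2$-Swap Multicalibration

Suppose that the columns of $S$ are the residual vectors of the buckets and that $V$ is a covariance matrix of all the contexts. The standard self-normalized bound is $\operatorname{tr}(S^\top V^{-1}S)\lesssim d\log\Lambda$. We show that the forecaster can keep this trace at $\tilde O(d)$ as long as each column collects only constant leverage. Few columns can collect much more, and we treat those separately.

### 2.1 A potential for the operator norm

An *account* with $m$ columns and budget $B\ge1$ stores three matrices: $V\in\mathbb R^{d\times d}$, $S\in\mathbb R^{d\times m}$ and $Y\in\mathbb R^{m\times m}$. Initially $V=\Lambda^{-2}I$, $S=0$ and $Y=0$. Put $\beta=1/(2B)$.

An *update* consists of a feature $\phi\in\mathbb B$, a column $c\in[m]$ and a residual $r\in[-1,1]$. It computes
$$\lambda=\phi^\top V^{-1}\phi,\qquad w=\frac\lambda{1+\lambda},\qquad g=\frac{S^\top V^{-1}\phi}{1+\lambda},$$
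and then sets
$$V\leftarrow V+\phi\phi^\top,\qquad S\leftarrow S+r\phi e_c^\top,$$
$$Y\leftarrow Y+\beta r\,(ge_c^\top+e_cg^\top)-\beta^2\big(gg^\top+\|g\|^2e_ce_c^\top\big).$$
We call $w\in[0,1)$ the *leverage* of the update and $\Phi=\operatorname{tr}\exp(Y)$ the *potential* of the account.

**Lemma 1.** *The following hold for every sequence of at most $T$ updates.*

*(a) Fix the next feature and column, and let $\Phi^+(r)$ be the potential after the update with residual $r$. Then $\Phi^+(r)\le\Phi+hr$ for all $r\in[-1,1]$, where $h=\frac12(\Phi^+(1)-\Phi^+(-1))$.*

*(b) The leverages sum to at most $\Gamma:=d\log(1+T\Lambda^2)$.*

*(c) If the leverages of each column sum to at most $B$, and $\Phi\le e^L$ throughout, then*
$$\operatorname{tr}(S^\top V^{-1}S)\le\min\{d,m\}\,B\,(4L+2).$$

The proof is in Appendix A.1. The bound in (c) does not involve $\Lambda$.

### 2.2 From the operator norm to swap multicalibration

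By Lemma 1(a), the forecaster only has to cancel a term that is linear in the residual.

**Lemma 2.** *For all reals $h_1,\dots,h_N$, there are a point $q\in[0,1]$ and a distribution $\mathcal P$ over the buckets containing $q$ such that $\mathbb E_{i\sim\mathcal P}[h_i]\,(y-q)\le0$ for both $y\in\{0,1\}$.*

*Proof.* If $h_1\le0$, take $q=0$ and bucket $1$. If $h_N\ge0$, take $q=1$ and bucket $N$. Otherwise $h_i>0\ge h_{i+1}$ for some $i$. Take $q=i/N$ and mix these two buckets so that the mean of $h$ is zero. ∎

Buckets can differ both in size and in leverage, and we handle each difference by doubling. Let $J=\lfloor\log_2T\rfloor+1$. The $n$-th round assigned to bucket $i$ belongs to the *cell* $(i,j)$ with $j=\lfloor\log_2n\rfloor$, and its feature is $2^{-j/2}x_t$. There are $m=NJ$ cells.

**Algorithm 1.** Create accounts $a=0,\dots,J$ with budgets $B_a=2^{a+1}$, each with one column per cell. Attach every cell to account $0$. In round $t$:

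1. Receive $x_t$. For each bucket $i$, find the cell and feature that the round would have if it were assigned to $i$. Compute the coefficient $h_i$ of Lemma 1(a) in the account to which that cell is attached.
2. Obtain $q_t$ and a distribution over buckets from Lemma 2. Draw $i_t$ from it and predict $p_t=z_{i_t}$.
3. Observe $y_t$ and perform the corresponding update with residual $y_t-q_t$.
4. If the leverage that this cell has collected in its current account $a$ has reached $2^a$, attach the cell to account $a+1$. Its earlier updates stay where they are.

**Theorem 1.** *Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, achieves*
$$\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},2}\le\frac T{2N^2}+\tilde O\big(\min\{N,d\}\,(N+d\log\Lambda)\big)=\tilde O(R).$$

The proof is in Appendix A.2. A cell reaches a high account only after spending a large share of the total leverage $\Gamma$, so accounts with large budgets contain few cells.

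To pass to omniprediction, we use the usual subgradient argument with a cap added. Define
$$\psi_p(a,y)=\min\{a(y-p),\ |y-p|\}.$$

**Lemma 3.** *For every $\ell\in\mathcal L$ and $p\in[0,1]$ there is $c\in[-1,1]$ such that, with $k=k_\ell(p)$,*
$$\ell(k,y)-\ell(a,y)\le2\psi_p\big(c(a-k),y\big)\qquad\text{for all }a\in\mathbb R,\ y\in\{0,1\}.$$

*Proof.* Since $k$ is a global minimizer, there are subgradients $s_y\in\partial\ell(k,y)$ with $ps_1+(1-p)s_0=0$. Put $c=(s_0-s_1)/2$, so that $s_y=2c(p-y)$. Convexity gives $\ell(k,y)-\ell(a,y)\le2c(a-k)(y-p)$. The left side is maximized at some $a\in[0,1]$, where the right side is at most $2|y-p|$. ∎

**Corollary 1.** *There is a polynomial-time algorithm that, with probability at least $1-\delta$, achieves $\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},1}=\tilde O(\sqrt{TR})$. The same bound holds for its swap omniprediction error against the functions in $\mathcal F^\Lambda$ that map every $x_t$ into $[0,1]$.*

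*Proof.* Run Algorithm 1 with $\Lambda+2$ in place of $\Lambda$ and apply Cauchy–Schwarz. For a comparator $f$ as in the statement, the function $c(f-k)$ from Lemma 3 lies in $\mathcal F^{\Lambda+2}_{\rm obs}$. ∎

For contexts of finite precision, the norm bound can be dropped altogether.

**Corollary 2.** *Suppose that all coordinates of the contexts are multiples of $2^{-b}$, with $b\ge1$. There is a polynomial-time algorithm whose $\ell_2$-swap multicalibration error against all linear functions bounded by $1$ on $x_1,\dots,x_T$ is $\tilde O(T^{1/3}d^{2/3}+d^3b)$ with probability at least $1-\delta$.*

*Proof.* Let the rows of $X$ be a maximal linearly independent set of contexts, and let $G=XX^\top$. The matrix $4^bG$ is integral and positive definite, so $\det G\ge4^{-bd}$. The eigenvalues of $G$ are at most $d$, so the smallest is at least $4^{-bd}d^{-d}$.

Consider a linear function whose vector of values $v$ on the rows of $X$ has $\|v\|_\infty\le1$. It agrees on all contexts with $\theta=X^\top G^{-1}v$, and $\|\theta\|^2=v^\top G^{-1}v\le d^{d+1}4^{bd}$. Now apply Theorem 1 with $\log\Lambda=\tilde O(db)$. ∎

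In this setting, paying separately for each level set gives $\tilde O(T^{1/3}d^{4/3}b^{2/3})$.

## 3 Bounds against Unbounded Comparators

For a convex loss, it makes sense to compete with all of $\mathcal F^\Lambda$. The comparator of one level set may then be enormous on the contexts of another, so the level sets no longer share a geometry. We show that the forecaster can restore this sharing. The algorithms in this section enumerate a cover and are not efficient.

### 3.1 A shared cover

**Lemma 4.** *Let $n\in\mathbb N$ and $M\ge1$. There is a set $\mathcal C\subset(\mathbb R^d)^n$ with*
$$\log|\mathcal C|\le\min\{n,d\}\,d\log(1+4dT\Lambda)+nd\log(1+4dMT)$$
*and the following property. For all $\theta_1,\dots,\theta_n\in\Lambda\mathbb B$, some $(\tilde\theta_i)_{i\le n}\in\mathcal C$ satisfies*
$$\max_i|\langle\theta_i-\tilde\theta_i,x\rangle|\le1/T\quad\text{for every }x\in\mathbb B\text{ with }\max_i|\langle\theta_i,x\rangle|\le M.$$

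The proof is in Appendix B.1. At most $d$ of the vectors are stored to high precision. The others are stored as low-precision combinations of these.

### 3.2 Bound on the pseudo contextual swap regret

For the pseudo error, it suffices to put a tiny probability on every prediction. Each comparator is then charged on every context, so a competitive comparator is polynomially bounded on all of them. We combine this with the Blum–Mansour template of Luo et al. (2025), replacing its separate learners by a single learner over $\mathcal C$. The details are in Appendix B.2.

**Theorem 2.** *There is an algorithm with $\mathsf{PSReg}_{\mathcal F^\Lambda}=O(R\log T)$ on every sequence.*

### 3.3 Bound on swap omniprediction

Swap omniprediction is measured on the realized predictions, so a context constrains only the level set that receives it. Let $\Lambda'=\Lambda+2$. For each bucket $i$ we maintain the convex body
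$$K_i=\big\{\theta\in\Lambda'\mathbb B:\ \langle\theta,x_s\rangle(y_s-z_i)\ge-T\text{ for all past rounds }s\text{ with }p_s=z_i\big\}.$$
A vector outside $K_i$ has lost more in a single round than it can gain in all the others. Put $M=10dNT$. We call bucket $i$ *wide* in round $t$ if $|\langle\theta,x_t\rangle|>M$ for some $\theta\in K_i$.

**Lemma 5.** *If bucket $j$ is wide, there is a label $y_j^\star$ such that predicting $z_j$ and observing $y_j^\star$ removes at least $1/6$ of the volume of $K_j$.*

The label $y_j^\star$ may be rare, so an attempt to cut $K_j$ must be correspondingly cheap. We therefore compare each bucket only with buckets of similar variance. Two buckets are in the same *group* if they lie on the same side of $\frac12$ and have the same value of $\lfloor\log_2\min\{z_i,1-z_i\}\rfloor$. There are $O(\log N)$ groups. Let $\mathcal C$ be the product over the groups of the covers from Lemma 4, with radius $\Lambda'$.

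**Algorithm 2.** Start with equal weights on $\mathcal C$. In round $t$:

1. Receive $x_t$. For each bucket $i$, let $h_i$ be the weighted average of $\mathrm{clip}\langle\tilde\theta_i,x_t\rangle$ over $\mathcal C$.
2. List the available moves and their costs as functions of the label $y$.
   - The *regular move* $i$ is available if no bucket in the group of $i$ is wide. It predicts $z_i$ and costs $h_i(y-z_i)$.
   - The *probe* $j$ is available if $j$ is wide. It predicts $z_j$ and costs $|y-z_j|-3\,\mathbb I[y=y_j^\star]$.
3. Draw a move from a distribution whose expected cost is at most $1/N$ for both labels.
4. Observe $y_t$ and update the body of the chosen bucket. After a regular move $i$, also multiply each weight by $\exp\big(\frac1N\,\mathrm{clip}\langle\tilde\theta_i,x_t\rangle\,(y_t-z_i)\big)$.

**Lemma 6.** *The distribution in step 3 exists.*

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 achieves $\mathsf{SOmni}_{\mathcal F^\Lambda}=\tilde O(\sqrt{TR})$. In particular, its error is $\tilde O(T^{2/3}d^{1/3}+d\sqrt{T\log\Lambda})$.*

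Lemmas 5 and 6 and Theorem 3 are proved in Appendices B.3–B.5.

## 4 Lower Bounds

Our lower bounds use an oblivious adversary and allow arbitrary predictions in $[0,1]$. Fix positive integers $n,m$ with $nm\le T$, and put
$$\Delta=\frac18\min\Big\{\frac1n,\sqrt{\frac{nm}T}\Big\},\qquad\mu_i=\frac14+\frac{2i-1}{4n}\quad(i\in[n]).$$
Split the rounds into $nm$ consecutive blocks whose lengths differ by at most one, indexed in some order by $(i,\nu)\in[n]\times[m]$. Draw independent uniform signs $s_{i,\nu}$.

In block $(i,\nu)$, the labels are independent with mean $u_{i,\nu}=\mu_i+s_{i,\nu}\Delta$. The block uses a single context $x_{i,\nu}$, which may depend on the signs of earlier blocks only.

**Lemma 7.** *Suppose that for every sign array $s$ and every $p\in[0,1]$ there is a function $g_p$ such that, on all blocks,*
$$|g_p(x_{i,\nu})|\le1\quad\text{and}\quad g_p(x_{i,\nu})\,(u_{i,\nu}-p)\ge\tfrac1{10}|u_{i,\nu}-p|.\tag{2}$$
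*Then every forecaster satisfies $\mathbb E\sum_tg_{p_t}(x_t)(y_t-p_t)\ge\Delta T/25$.*

The resulting bound on the $\ell_2$ error has order $\Delta^2T\asymp\min\{T/n^2,nm\}$. One linear function can store $m\asymp d\log\Lambda$ signs in the digits of its coordinates. To expose the next digit, a context must cancel the earlier ones. To keep all the tests bounded, it must do so for all $n$ of them at once. Our construction spends one coordinate on each test, which allows $n\asymp d$ and gives the term $d^2\log\Lambda$.

**Theorem 4.** *Let $C$ be a sufficiently large absolute constant. Put $R'=R$ if $d\ge C\log^3T$, and put $R'=\min\{T,\ T^{1/3}(d\log\Lambda)^{2/3},\ d^2\log\Lambda\}$ otherwise. There is a randomized oblivious adversary against which every forecaster has*
$$\mathbb E\,\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},2},\quad\mathbb E\,\mathsf{PSReg}_{\mathcal F^\Lambda},\quad\mathbb E\,\mathsf{SReg}_{\mathcal F^\Lambda}\ =\ \Omega(R'),$$
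$$\mathbb E\,\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},1},\quad\mathbb E\,\mathsf{SOmni}_{\mathcal F^\Lambda}\ =\ \Omega(\sqrt{TR'}).$$
*The last bound holds already for comparators that map every $x_t$ into $[0,1]$.*

Clipped tests are bounded automatically, so for them the restriction $n\lesssim d$ disappears.

**Theorem 5.** *Let $\mathcal G=\{\mathrm{clip}\circ f:f\in\mathcal F^\Lambda\}$. There is a randomized oblivious adversary against which every forecaster has*
$$\mathbb E\,\mathsf{SMCal}_{\mathcal G,2}=\Omega\big(\min\{T,\ T^{1/3}(d\log\Lambda)^{2/3}\}\big).$$

The proofs are in Appendix C.

## 5 Conclusion and Future Directions

We determined how the conditioning of the contexts affects swap multicalibration, swap omniprediction and pseudo contextual swap regret. In each case, the price $d\log\Lambda$ is paid $\min\{N,d\}$ times.

Three questions remain open. First, we do not know whether the rates of Theorems 2 and 3 can be attained in polynomial time. Second, we have not determined the realized contextual swap regret against $\mathcal F^\Lambda$, which lies between $\Omega(R')$ and $\tilde O(T^{1/3}(d\log\Lambda)^{2/3})$. A lower bound polynomially larger than $R$ would separate it from its pseudo variant. Third, our lower bound for the term $T^{1/3}d^{2/3}$ requires $d\gtrsim\log^3T$, and that term may be improvable in smaller dimensions.

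## Appendix A. Deferred Proofs in Section 2

### A.1 Proof of Lemma 1

**(a)** We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3 and Lemma 4.3). For symmetric matrices $H,A$ and a uniform sign $\sigma$,
$$\mathbb E\operatorname{tr}\exp(H+\sigma A)\le\operatorname{tr}\exp(H+A^2/2).$$
Let $U=\beta ge_c^\top$, $A=U+U^\top$ and $E=UU^\top+U^\top U$. The updated $Y$ equals $Y-E+rA$, and
$$2E-A^2=(U-U^\top)(U-U^\top)^\top\succeq0.$$
Taking $H=Y-E$ and using the monotonicity of $\operatorname{tr}\exp$ gives $\frac12(\Phi^+(1)+\Phi^+(-1))\le\Phi$. Since $\Phi^+$ is convex in $r$,
$$\Phi^+(r)\le\tfrac{1+r}2\Phi^+(1)+\tfrac{1-r}2\Phi^+(-1)\le\Phi+hr.$$

**(b)** We have $w\le\log(1+\lambda)$, which is the increase in $\log\det V$. Moreover, $\Lambda^{-2}I\preceq V\preceq(\Lambda^{-2}+T)I$ throughout.

**(c)** Let $Q=S^\top V^{-1}S$, and mark updated quantities with a superscript $+$. The Sherman–Morrison formula gives
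$$Q^+=Q-(1+\lambda)gg^\top+r(ge_c^\top+e_cg^\top)+r^2w\,e_ce_c^\top.$$
Since $\beta\le1$ and $r^2\le1$, it follows that
$$Q^+-Q\ \preceq\ \beta^{-1}(Y^+-Y)+\big(w+\beta\|g\|^2\big)e_ce_c^\top.\tag{3}$$
In addition,
$$\|g\|^2\le\|V^{-1/2}S\|_{\rm op}^2\,\frac{\lambda}{(1+\lambda)^2}\le w\|Q\|_{\rm op}.$$
Let $Q^\star$ be the largest value of $\|Q\|_{\rm op}$ along the sequence. The assumption $\Phi\le e^L$ implies $Y\preceq LI$. Summing (3) up to any time and using the budget of each column, we get
$$Q\preceq\big(L/\beta+B+\beta BQ^\star\big)I.$$
Since $Q\succeq0$, this gives $Q^\star\le2BL+B+Q^\star/2$, that is, $Q^\star\le B(4L+2)$. Finally, $Q$ has rank at most $\min\{d,m\}$. ∎

### A.2 Proof of Theorem 1

**The budgets are respected.** Each leverage is less than $1$. A cell therefore collects less than $2^a+1\le B_a$ in account $a$. It never leaves account $J$, because $T<2^J$.

Let $m_a$ be the number of cells that ever update account $a$. For $a\ge1$, each of them collected at least $2^{a-1}$ in account $a-1$. Lemma 1(b) then gives
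$$m_0B_0\le2m,\qquad m_aB_a\le4\Gamma\quad(a\ge1).\tag{4}$$

**The potentials stay small.** By Lemmas 1(a) and 2, the sum of the potentials is a nonnegative supermartingale with initial value $m(J+1)$. Put $L=\log(m(J+1)/\delta)$. By Ville's maximal inequality, with probability at least $1-\delta$ all potentials stay at most $e^L$. We work on this event.

**From accounts to cells.** Let $V_a,S_a$ be the final matrices of account $a$. For each bucket $i$, choose any $f_i=\langle\theta_i,\cdot\rangle\in\mathcal F^\Lambda_{\rm obs}$.

A cell $(i',j)$ has at most $2^j$ rounds, and each of its features satisfies $\langle\theta_i,\phi\rangle^2\le2^{-j}$. This is where we use that $f_i$ is bounded on the contexts of every bucket. Hence $\theta_i^\top V_a\theta_i\le1+m_a$. By Cauchy–Schwarz and Lemma 1(c),
$$\sum_{i,j}\langle\theta_i,S_ae_{(i,j)}\rangle^2\le(1+m_a)\operatorname{tr}(S_a^\top V_a^{-1}S_a)\le2m_aB_a\min\{d,m\}(4L+2).$$
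This also holds when $m_a=0$, since then $S_a=0$. Put $v_{i,j}=\sum_aS_ae_{(i,j)}$. Applying Cauchy–Schwarz over the accounts and then (4),
$$W:=\sum_{i,j}\langle\theta_i,v_{i,j}\rangle^2\le(J+1)(4m+8J\Gamma)\min\{d,m\}(4L+2).$$
Thus $W=\tilde O\big(\min\{N,d\}(N+d\log\Lambda)\big)$.

**From cells to buckets.** Suppose that bucket $i$ has $n_i\ge1$ rounds. Its nonempty cells satisfy $\sum_j2^j\le2n_i$, so
$$\Big(\sum_{t:\,i_t=i}f_i(x_t)(y_t-q_t)\Big)^2=\Big(\sum_j2^{j/2}\langle\theta_i,v_{i,j}\rangle\Big)^2\le2n_i\sum_j\langle\theta_i,v_{i,j}\rangle^2.$$
Since $|q_t-p_t|\le1/(2N)$, replacing $q_t$ by $p_t$ changes the sum on the left by at most $n_i/(2N)$. Therefore
$$\sum_{i:\,n_i\ge1}\frac1{n_i}\Big(\sum_{t:\,i_t=i}f_i(x_t)(y_t-p_t)\Big)^2\le4W+\frac T{2N^2}.$$
The $f_i$ were arbitrary, so the error bound follows, and it is $\tilde O(R)$ by (1).

**Running time.** A round uses $2N$ trace exponentials of $m\times m$ matrices and $\mathrm{poly}(m,d)$ other arithmetic operations. It suffices to compute each $h_i$ to within $1/T$: the sum of the potentials after round $t$, plus $(T-t)/T$, is then still a nonnegative supermartingale. ∎

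## Appendix B. Deferred Proofs in Section 3

### B.1 Proof of Lemma 4

Let $r=\min\{n,d\}$. Among $\theta_1,\dots,\theta_n$, choose a basis of their span whose parallelepiped has maximal volume. Pad it with zero vectors to obtain $b_1,\dots,b_r$. By Cramer's rule, $\theta_i=\sum_kc_{i,k}b_k$ with $|c_{i,k}|\le1$.

Round each $b_k$ to a point $\tilde b_k$ of a fixed $\frac1{2dT}$-net of $\Lambda\mathbb B$ of size at most $(1+4dT\Lambda)^d$. Round each $c_{i,k}$ to a point $\tilde c_{i,k}$ of a fixed $\frac1{2dMT}$-net of $[-1,1]$ of size at most $1+4dMT$. Set $\tilde\theta_i=\sum_k\tilde c_{i,k}\tilde b_k$. The set $\mathcal C$ of all possible outcomes has the stated size.

For $x$ as in the statement, $|\langle b_k,x\rangle|\le M$ for every $k$. Hence
$$|\langle\theta_i-\tilde\theta_i,x\rangle|\le\sum_k\Big(M|c_{i,k}-\tilde c_{i,k}|+\|b_k-\tilde b_k\|\Big)\le\frac1T.\qquad∎$$

### B.2 Proof of Theorem 2

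In this proof the predictions are $i/N$ for $i=0,\dots,N$. Take $\mathcal C$ from Lemma 4 with $n=N+1$ and $M=2NT$. In round $t$, each element of $\mathcal C$ recommends a vector $F_t\in[0,1]^{N+1}$, whose $i$-th entry is the projection of $\langle\tilde\theta_i,x_t\rangle$ onto $[0,1]$. Let $\bar F_t$ be the weighted average of these recommendations, starting from equal weights.

**The prediction.** Consider the Markov chain that moves from $i$ to one of the two grid points around $\bar F_{t,i}$, with mean $\bar F_{t,i}$. Let $\pi_t$ be a stationary distribution of this chain. This step is the reduction of Blum and Mansour (2007) with the rounding of Fishelson et al. (2025), as used by Luo et al. (2025). The rounding has variance at most $1/N^2$, so stationarity gives
$$\sum_i\pi_t(i)(i/N-y_t)^2\le\ell_t(\bar F_t)+\frac1{N^2},\qquad\text{where }\ \ell_t(F):=\sum_i\pi_t(i)(F_i-y_t)^2.$$
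The forecaster plays $\mathcal P_t=(1-\frac1T)\pi_t+\frac1T\mathrm{Unif}$. It then multiplies each weight by $\exp(-\ell_t(F_t)/2)$.

**Regret against the cover.** The function $\exp(-\ell_t/2)$ is concave on $[0,1]^{N+1}$, because it is a weighted geometric mean of positive concave functions. By Jensen's inequality, the total weight is multiplied by at most $\exp(-\ell_t(\bar F_t)/2)$ in round $t$. Hence every element of $\mathcal C$ satisfies $\sum_t\ell_t(\bar F_t)\le\sum_t\ell_t(F_t)+2\log|\mathcal C|$. Since $\|\mathcal P_t-\pi_t\|_1\le2/T$, we obtain
$$\sum_{t,i}\mathcal P_t(i)\big[(i/N-y_t)^2-(F_{t,i}-y_t)^2\big]\le\frac T{N^2}+2\log|\mathcal C|+2.\tag{5}$$

**Regret against $\mathcal F^\Lambda$.** Let $f_i\in\mathcal F^\Lambda$ be a best comparator for the prediction $i/N$. Comparing it with the zero function gives $\sum_t\mathcal P_t(i)(f_i(x_t)-y_t)^2\le T$. Since $\mathcal P_t(i)\ge\frac1{(N+1)T}$, we have
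$$|f_i(x_t)|\le1+T\sqrt{N+1}\le M\qquad\text{for all }i\text{ and }t.$$
Projection onto $[0,1]$ is $1$-Lipschitz and does not increase the squared loss. By Lemma 4, some element of $\mathcal C$ therefore satisfies $(F_{t,i}-y_t)^2\le(f_i(x_t)-y_t)^2+2/T$ for all $i$ and $t$. Together with (5) and (1), this yields
$$\mathsf{PSReg}_{\mathcal F^\Lambda}\le T/N^2+2\log|\mathcal C|+4=O(R\log T).\qquad∎$$

### B.3 Proof of Lemma 5

Write $K=K_j$, $g(\theta)=\langle\theta,x_t\rangle$ and $a=2NT$, so that $M=5da$. Choose $\theta_0\in K$ with $|g(\theta_0)|>M$, and let $K'=K\cap\{|g|\le a\}$.

The set $(1-\frac1{2d})K'+\frac1{2d}\theta_0$ lies in $K$. On it, $|g|>\frac52a-a>a$, so it is disjoint from $K'$. Its volume is $(1-\frac1{2d})^d\operatorname{vol}K'\ge\frac12\operatorname{vol}K'$. Thus $\operatorname{vol}K'\le\frac23\operatorname{vol}K$.

Consequently, one of $K\cap\{g>a\}$ and $K\cap\{g<-a\}$ has at least $1/6$ of the volume of $K$. Take $y_j^\star=0$ in the first case and $y_j^\star=1$ in the second. Since $|y_j^\star-z_j|\ge1/(2N)$, every $\theta$ in that part has $g(\theta)(y_j^\star-z_j)<-T$ and is removed. ∎

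### B.4 Proof of Lemma 6

By the minimax theorem, it suffices to find, for each $u\in[0,1]$, an available move with expected cost at most $1/N$ under $y\sim{\rm Ber}(u)$.

Let bucket $i$ contain $u$. Since $N$ is even, we may assume by symmetry that this bucket lies in $[0,\frac12]$. If the regular move $i$ is available, its expected cost is $h_i(u-z_i)\le1/(2N)$.

Otherwise, some bucket $j$ in the same group is wide, and $z_j\le2z_i\le2u+1/N$. Then $\mathbb E|y-z_j|\le u+z_j\le3u+1/N$. Each label has probability at least $u$, so the probe $j$ has expected cost at most $1/N$. ∎

### B.5 Proof of Theorem 3

Let $i_t$ be the bucket predicted in round $t$. For each $i$, let $\theta_i$ maximize $\sum_{t:\,i_t=i}\psi_{z_i}(\langle\theta,x_t\rangle,y_t)$ over $\theta\in\Lambda'\mathbb B$. Put $G_t=\psi_{p_t}(\langle\theta_{i_t},x_t\rangle,y_t)$. By Lemma 3,
$$\mathsf{SOmni}_{\mathcal F^\Lambda}\le2\sum_tG_t.$$
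The maximum for bucket $i$ is nonnegative, because $\theta=0$ is feasible. Each of its terms is at most $1$, so each is at least $-T$. Since $\psi_p(a,y)\le a(y-p)$, the vector $\theta_i$ belongs to $K_i$ at all times.

**Regular rounds.** In a regular round, no bucket in the group of $i_t$ is wide. Hence $|\langle\theta_j,x_t\rangle|\le M$ for all $j$ in that group. By Lemma 4, a single element of $\mathcal C$ satisfies $|\langle\theta_{i_t}-\tilde\theta_{i_t},x_t\rangle|\le1/T$ in all regular rounds. Since $\psi_p(a,y)\le\mathrm{clip}(a)(y-p)$,
$$G_t\le\mathrm{clip}\langle\tilde\theta_{i_t},x_t\rangle\,(y_t-p_t)+1/T.$$
Exponential weights with rate $\eta$ and gains in $[-1,1]$ has regret at most $\eta^{-1}\log|\mathcal C|+\eta T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\eta=1/N$, this gives
$$\sum_{t\text{ regular}}G_t\le\sum_{t\text{ regular}}\mathrm{cost}_t+N\log|\mathcal C|+\frac T{2N}+1.$$

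**Probes.** In a probe, $G_t\le|y_t-p_t|=\mathrm{cost}_t+3\,\mathbb I[y_t=y^\star_{i_t}]$. We always have $\mathbb B\subseteq K_j\subseteq\Lambda'\mathbb B$. By Lemma 5, the indicator therefore equals $1$ in at most $d\log\Lambda'/\log\frac65\le6d\log\Lambda'$ probes of each bucket. Hence
$$\sum_{t\text{ probe}}G_t\le\sum_{t\text{ probe}}\mathrm{cost}_t+18Nd\log\Lambda'.$$

**Total.** The costs lie in $[-3,1]$ and have conditional means at most $1/N$. By the Azuma–Hoeffding inequality, their sum is at most $T/N+O(\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$. Summing Lemma 4 over the groups gives $\log|\mathcal C|=\tilde O(Nd+\min\{N,d\}\,d\log\Lambda)$. By (1),
$$\sum_tG_t=\tilde O(NR+\sqrt T)=\tilde O(\sqrt{TR}).\qquad∎$$

## Appendix C. Deferred Proofs in Section 4

### C.1 Proof of Lemma 7

Consider a round $t$ in block $(i,\nu)$. Given the signs and the past, $y_t$ has mean $u_{i,\nu}$ and is independent of $p_t$. By (2), it suffices to show that $\mathbb E|u_{i,\nu}-p_t|\ge\frac25\Delta$.

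Condition on the other signs and on the history before the block. The sign $s_{i,\nu}$ is still uniform, and it affects $p_t$ only through the earlier labels of this block. There are at most $2T/(nm)$ of them.

Both possible means lie in $[\frac14,\frac34]$. The KL divergence between the two laws of these labels is therefore at most
$$\frac{2T}{nm}\cdot\frac{(2\Delta)^2}{3/16}\le\frac23.$$
By Pinsker's inequality, the two laws of $p_t$ are at total variation distance at most $\sqrt{1/3}<\frac35$. Since $|\mu_i+\Delta-p|+|\mu_i-\Delta-p|\ge2\Delta$ for every $p$, we conclude that $\mathbb E|u_{i,\nu}-p_t|\ge(1-\frac35)\Delta$. ∎

### C.2 Proof of Theorem 4

**Step 1: a sufficient condition.** Suppose that, for every sign array, there are functions $\gamma_i,\chi_i\in\mathcal F^\Lambda$ such that for all $i,i',\nu$,
$$|\gamma_i(x_{i',\nu})-\operatorname{sign}(i'-i)|\le\tfrac1{20},\qquad|\chi_i(x_{i',\nu})|\le1,\qquad s_{i,\nu}\,\chi_i(x_{i,\nu})\ge\tfrac12.\tag{6}$$
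Here $\operatorname{sign}(0)=0$. Given $p$, let $\mu_i$ be a center nearest to $p$. Let $\chi=\chi_i$ if $|p-\mu_i|\le\Delta$, and otherwise let $\chi$ be the constant $\operatorname{sign}(\mu_i-p)$. Put
$$g_p=\tfrac12\gamma_i+\tfrac14\chi.$$
This function has norm at most $\frac34\Lambda$ and is bounded by $1$ on all contexts. It satisfies (2) for the following reasons.

- On a block with $i'\ne i$, we have $|p-\mu_{i'}|\ge2\Delta$, and $u_{i',\nu}-p$ has the sign of $i'-i$. The value of $g_p$ has the same sign and magnitude at least $\frac{19}{40}-\frac14>\frac1{10}$.
- On a block with $i'=i$, we have $\chi(x_{i,\nu})(u_{i,\nu}-p)\ge\frac12|u_{i,\nu}-p|$ and $|\gamma_i(x_{i,\nu})|\le\frac1{20}$. This gives the constant $\frac18-\frac1{40}=\frac1{10}$.

Put $\kappa=\Delta/25$. Lemma 7 gives $\mathbb E\,\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},1}\ge\kappa T$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb E\,\mathsf{SMCal}_{\mathcal F^\Lambda_{\rm obs},2}\ge\kappa^2T$.

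For the squared loss, take $f_p=p+\kappa g_p\in\mathcal F^\Lambda$. On the contexts,
$$(p-y)^2-(f_p-y)^2\ge2\kappa\,g_p\,(y-p)-\kappa^2.$$
This profile depends only on the signs, so its realized and pseudo regrets have the same expectation. By Lemma 7, that expectation is at least $\kappa^2T$.

For omniprediction, take $f_p=(1+g_p)/2\in\mathcal F^\Lambda$, which maps the contexts into $[0,1]$. Let $\ell_p(a,1)=(1-p)(1-a)_+$ and $\ell_p(a,0)=p\,a_+$. On the contexts,
$$\ell_p(\tfrac12,y)-\ell_p(f_p,y)=\tfrac12\,g_p\,(y-p).$$
For $\zeta\in(0,1)$, the loss $(1-\zeta)\ell_p(a,y)+\zeta|a-\frac12|$ lies in $\mathcal L$, and its unique best response to $p$ is $\frac12$. Letting $\zeta\to0$ gives $\mathbb E\,\mathsf{SOmni}_{\mathcal F^\Lambda}\ge\kappa T/2$.

Since $\kappa^2T\asymp\min\{T/n^2,nm\}$, it remains to satisfy (6) with this quantity of order $R'$. Let $D=\lfloor(d-1)/3\rfloor$. Vectors below are padded with zeros to length $d$.

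**Step 2: the terms involving $\Lambda$.** Put
$$H=\min\{\lfloor\log_{64}\Lambda\rfloor,\lfloor T/D\rfloor\},\qquad m=DH,\qquad n=\min\{D,\lfloor(T/m)^{1/3}\rfloor\}.$$
Write $\nu=(l,j)\in[H]\times[D]$, and order the blocks by increasing $l$. Define
$$\xi^l_{i,j}=\sum_{l'\le l}4^{-l'}s_{i,(l',j)},\qquad\rho=\frac{4^{-H}}{2\sqrt d},$$
$$x_{i,(l,j)}=\Big(\tfrac12,\ \ \tfrac12e_i,\ \ -\rho4^l\,(\xi^{l-1}_{i',j})_{i'\in[n]},\ \ \rho4^le_j\Big)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^D.$$
Since $|\xi^l_{i,j}|\le\frac13$, this context lies in $\mathcal X$. It depends only on the signs of earlier blocks. Let $\gamma_i$ and $\chi_i$ have the parameter vectors
$$\big(0,\ 2(\operatorname{sign}(i'-i))_{i'\in[n]},\ 0,\ 0\big)\qquad\text{and}\qquad\tfrac3{4\rho}\big(0,\ 0,\ e_i,\ (\xi^H_{i,j})_{j\in[D]}\big).$$
Their norms are at most $2\sqrt d$ and $4^Hd$. Both are at most $\Lambda$, because $4^H\le\Lambda^{1/3}$ and $d\le\Lambda^{1/2}$. For every $i'$,
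$$\chi_i(x_{i',(l,j)})=\tfrac34\,4^l\big(\xi^H_{i,j}-\xi^{l-1}_{i,j}\big)\in\tfrac34\big(s_{i,(l,j)}+[-\tfrac13,\tfrac13]\big),$$
so (6) holds. Finally, $n^3m\le T$ and $m\asymp\min\{d\log\Lambda,T\}$. Therefore
$$\min\{T/n^2,nm\}=nm=\Omega\big(\min\{T,\ T^{1/3}(d\log\Lambda)^{2/3},\ d^2\log\Lambda\}\big).$$

**Step 3: the term $T^{1/3}d^{2/3}$.** Assume $d\ge C\log^3T$. Put $m=D$, $n=\lceil(T/m)^{1/3}\rceil$ and $k=\lceil\log_2n\rceil$. Then $nm\le T$ and $\min\{T/n^2,nm\}=\Omega(T^{1/3}d^{2/3})$.

We use a dyadic representation of thresholds, as in Collina et al. (2026b). Index coordinates by the dyadic subintervals of $[2^k]$. Let $v_i$ indicate the intervals that contain $i$. Let $a_i$ be $+1$ on their right siblings, $-1$ on their left siblings, and $0$ elsewhere. Then $\langle a_i,v_{i'}\rangle=\operatorname{sign}(i'-i)$, and all squared norms are at most $k+1$.

By the Johnson–Lindenstrauss lemma, $2n$ vectors can be mapped to $O(\epsilon^{-2}\log 2n)$ dimensions while changing each inner product by at most $\epsilon$ times the product of the norms. Take $\epsilon=1/(20(k+1))$. For large $C$, we may thus assume that the vectors lie in $\mathbb R^D$, have norms at most $2\sqrt{k+1}$, and have the required inner products up to $\frac1{20}$. Set
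$$x_{i,\nu}=\Big(\tfrac12,\ \frac{v_i}{4\sqrt{k+1}},\ \tfrac12e_\nu\Big)\in\mathcal X.$$
Let $\gamma_i$ and $\chi_i$ have the parameter vectors $(0,\,4\sqrt{k+1}\,a_i,\,0)$ and $(0,\,0,\,2(s_{i,\nu})_{\nu\in[m]})$. Their norms are at most $\Lambda$, and (6) holds.

When $d\ge C\log^3T$, the larger of the bounds from Steps 2 and 3 is $\Omega(R)$. Otherwise we use Step 2 alone. ∎

### C.3 Proof of Theorem 5

Keep $H$, $m$, $\xi$, $\rho$ and the block order from Step 2 above, but take $n=\lfloor(T/m)^{1/3}\rfloor$. Use the contexts
$$x_{i,(l,j)}=\Big(\tfrac12,\ \ \frac i{2n},\ \ -\rho4^l\xi^{l-1}_{i,j},\ \ \rho4^le_j\Big)\in\mathcal X.$$
Let $\chi_i$ have the parameter vector $\frac3{4\rho}(0,0,1,(\xi^H_{i,j})_{j\in[D]})$. As before, $s_{i,\nu}\chi_i(x_{i,\nu})\in[\frac12,1]$. On all other contexts, $|\chi_i|\le4^H/2$.

Given $p$, choose $i$ and $\chi$ as in Step 1. Writing $x^{(2)}$ for the second coordinate of $x$, put
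$$g_p(x)=\mathrm{clip}\big(4^H(2n\,x^{(2)}-i)+\chi(x)\big).$$
The linear function inside has norm at most $4^H(4n+d)\le\Lambda$, so $g_p\in\mathcal G$. On blocks with $i'\ne i$ we have $g_p=\operatorname{sign}(i'-i)$, and on blocks with $i'=i$ we have $g_p=\chi$. Hence (2) holds.

By Lemma 7, Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\,\mathsf{SMCal}_{\mathcal G,2}=\Omega(nm)=\Omega\big(\min\{T,\ T^{1/3}(d\log\Lambda)^{2/3}\}\big).\qquad∎$$
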